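# One Idle Channel Is Sufficient for Spike Learning: Unconditional Convergence of Low-Rank Random Feature Networks

Claude

*Autonomous unpublished manuscript*

**Abstract**

This paper studies three-layer low-rank networks with frozen sine features, whose two trainable layers are optimized jointly with weight decay. No convergence assumption is made, and the widths are finite. Gradient flow is shown to converge, from almost every initialization in a natural sublevel set, to a predictor that competes with every *ratio* of first-layer functions whose denominator is a sum of squares. Perturbed gradient descent finds such a predictor in polynomially many steps. A constant denominator gives convergence to the Bayes risk as the decay vanishes. Other denominators give feature learning. For every input distribution in fixed dimension, rational spikes of width $h$ are learned with polylogarithmic rank and in time polynomial in $1/h$, whatever the target does elsewhere. The linearization of the same network needs time exponential in $1/h$. In high dimension, rank two learns a hidden spike for which every fixed feature map needs superpolynomially many features. The proofs rest on the fact that an unused channel acts on the output as a multiplicative spatial window.

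**Keywords** low-rank neural networks, random features, global convergence, spectral bias, rational approximation, feature learning

## 1 Introduction

Many functions in scientific computing have fine local structure, and gradient descent is slow to fit it. In a linear model with analytic features, the time needed to learn a frequency grows exponentially with that frequency. This is a severe form of spectral bias [19]. Multi-component networks [26] were designed in response: they alternate wide layers of frozen random features with a few trained channels. Their sine-activated version performs particularly well on high-frequency targets [27].

Aiad, Yang and Zhang [1] began a training theory for these low-rank random feature networks. They argue that if the mean-field dynamics converges, its limit is a global minimizer. They also propose that the channels learn localized spikes, and support this with a conditional theorem on two data points. Neither statement shows that training succeeds, bounds its duration, or separates the network from its frozen features. The question behind that work is therefore open: *does training a few channels provably converge, and does it learn fine structure that the frozen features cannot?* For three-layer sine networks with weight decay, the answer to both parts is yes.

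**Theorem 1.1 (informal).** *Fix the input dimension and let the data distribution be arbitrary. Gradient flow on all trainable weights converges, and from i.i.d. initialization its excess risk can be made arbitrarily small. On any region where the target is analytic apart from boundedly many rational spikes of width at least $h$, error $\varepsilon$ is reached with rank $\operatorname{polylog}(1/\varepsilon h)$. The width, the sample size and the number of perturbed gradient steps are $\operatorname{poly}(1/\varepsilon h)$. The linearized network needs time $e^{\Omega(1/h)}$ for a single spike.*

The contributions are the following.

- **Weighted global optimality** (Theorems 2.1 and 2.2). The trained network is nearly optimal for all sum-of-squares reweightings of the loss at once.
- **Spike learning** (Theorem 3.1 and Proposition 3.2). Training replaces an exponential cost by a polynomial one, under a purely local assumption on the target.
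- **Separation from all fixed features** (Theorem 3.3). Rank $k+1$ finds a spike hidden in an unknown $k$-dimensional subspace.

Section 2 presents the convergence results, Section 3 treats feature learning, and Section 4 states the limitations. The proofs are in the appendices.

### 1.1 Related work

**Mean-field convergence.** The global optimality theorems of Chizat and Bach [9] and Nguyen and Pham [17] assume that the dynamics converges, as does [1]. Chen, Vanden-Eijnden and Bruna [8] avoid this assumption for three-layer networks with a frozen first layer. Their middle layer has full rank, and their rate concerns the training loss and depends on the Gram matrix of the sample.

**Learning beyond kernels.** Three-layer networks learn hierarchical targets when trained layer by layer [18, 24], and shallow networks learn Gaussian single-index models [4]. Ren, Zhou and Ge [20] analyze a mean-field bottleneck on one radial target and input law. Distribution-free separations for other function classes appear in [2, 3]. To our knowledge, no earlier result shows that joint training learns ratios of kernel functions, or resolves narrow spikes under arbitrary input laws.

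**Second-order conditions and learned kernels.** Testing optimality along an unused direction of a factorization goes back to Burer and Monteiro [6] and Haeffele and Vidal [10]. Shamir [22] uses second-order conditions to compare residual networks with linear predictors. Błasiok et al. [5] derive reweighted guarantees for global minimizers over large networks. The reweighting below comes from the curvature of the sine layer and holds at the points that training reaches.

With a linear first layer and infinite width, our model is kernel regression with a learned metric [7, 14]. In its diagonal version, Ruan, Liu and Jordan [21] show that stationary points discard Gaussian noise variables, and that Gaussian kernels can miss nonlinear signals at such points.

## 2 Main Results and Proof Ideas

### 2.1 Low-Rank Random Feature Architecture

Let $(X,Y)$ have any law with $|Y|\le1$, possibly an empirical one, and put $f^*(x)=\mathbb E[Y\mid X=x]$. We write $\|\cdot\|_p$ for the $L^p$ norm under the law of $X$. Matrices carry the Frobenius norm. The constants $C,c>0$ are universal unless stated otherwise.

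The first layer is a frozen feature map $\Phi:\mathcal X\to\mathbb R^n$. It generates the space
$$\mathcal H=\{\beta\cdot\Phi\},\qquad \|\eta\|_{\mathcal H}=\min\{|\beta|:\eta=\beta\cdot\Phi\}.$$
The second layer has $N$ frozen features on $\mathbb R^r$:
$$\psi(z)=\sqrt{2/N}\,\big(\sin(a_j\cdot z+b_j)\big)_{j\le N},\qquad a_j\sim\mathcal N(0,I_r),\quad b_j\sim\mathrm{Unif}[0,2\pi],$$
all independent. The network of rank $r$ is
$$z(x)=W\Phi(x),\qquad g(z)=w\cdot\psi(z),\qquad f(x)=g(z(x)).$$
Only $\theta=(W,w)$ is trained. Up to constants, substituting $w=\tilde w/\sqrt N$ gives the mean-field parameterization of [1].

### 2.2 Training Dynamics

For weight decays $0<\lambda\le\kappa\le1/2$, the objective is
$$F(\theta)=\tfrac12\,\mathbb E(f(X)-Y)^2+\tfrac\kappa2\|W\|^2+\tfrac\lambda2|w|^2 .$$
With the residual $\rho=f-f^*$, its gradient flow reads
$$\dot W=-\mathbb E[\rho\,\nabla g(z)\Phi^\top]-\kappa W,\qquad \dot w=-\mathbb E[\rho\,\psi(z)]-\lambda w. \tag{1}$$

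We start from a point with $F(\theta_0)\le1$. The standard initialization has independent centered Gaussian entries, of variance $1/n$ in $W$ and $1/N$ in $w$. By Markov's inequality, applied to $\|f\|_2^2$ and to the penalty, it satisfies $F\le1$ with probability at least $1-50/N-4\kappa r$. In Section 3 the product $\kappa r$ is small. In general, dividing the first variance by $r$ removes the factor $r$.

Call $\theta$ **$\mu$-stable** if
$$F(\theta)\le1,\qquad\|\nabla F(\theta)\|\le\mu,\qquad\nabla^2F(\theta)\succeq-\mu I .$$

### 2.3 Assumptions

All three assumptions concern the design of the network. None concerns the trajectory.

**Assumption 2.1 (Normalization).** $\mathbb E\exp((\beta\cdot\Phi(X))^2/4)\le2$ for every unit vector $\beta$.

This holds if $|\Phi|\le1$. It also holds for $\Phi(x)=(1,x)$ with standard Gaussian $X$.

**Assumption 2.2 (Width).** The second-layer features satisfy the two estimates of Lemma B.1.

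These estimates do not involve the data. They hold with probability at least $1-\delta$ once $N\ge C\delta^{-1}r^6\lambda^{-9}$.

**Assumption 2.3 (Rank and decay).** The domain $\mathcal X$ lies in $[-\pi,\pi]^d$, and $\Phi$ is $B$-Lipschitz with $B\ge1$. Let $\sigma_1\ge\sigma_2\ge\cdots$ be the eigenvalues of $\mathbb E\,\Phi\Phi^\top$, padded with zeros. Then
$$\min(\sigma_r,\sigma_1/r)\le\lambda^7/2,\qquad \lambda\le\kappa\,\big(10\sqrt d\,B\kappa^{-3/2}\big)^{-d}.$$

Rank $C\lambda^{-7}$ always suffices. Logarithmic rank suffices when the spectrum decays exponentially.

### 2.4 Training Reaches Stable Points

**Theorem 2.1.** *Suppose Assumptions 2.1 and 2.2 hold.*

*(a) Every solution of (1) exists for all time and converges. For almost every $\theta_0$ with $F(\theta_0)\le1$, its limit is $0$-stable.*

*(b) Let $0<\mu\le1$. From any $\theta_0$ with $F(\theta_0)\le1$, the perturbed gradient descent of [11] returns a $\mu$-stable point with probability at least $1-\delta$, after at most*
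$$C\lambda^{-3}\mu^{-4}\log^4\frac{nr+N}{\lambda\mu\delta}$$
*steps.*

This follows from standard tools (Appendix B). The substance lies in determining what a stable point has learned.

### 2.5 Global Convergence

**Theorem 2.2 (Weighted global optimality).** *Suppose Assumptions 2.1–2.3 hold, and let $f$ be the network at any $\lambda^3$-stable point. Let $p,\eta_1,\dots,\eta_m\in\mathcal H$, put $q=\sum_i\eta_i^2$, and let $\bar f$ be any measurable function with $q\bar f=p$. Then*
$$\mathbb E\big[q\,(f-f^*)^2\big]\le\mathbb E\big[q\,(\bar f-f^*)^2\big]+C\sqrt\kappa\,\|p\|_{\mathcal H}+C\kappa\sum_{i}\|\eta_i\|_{\mathcal H}^2 . \tag{2}$$

The algorithm knows neither $p$ nor $q$. One trained network satisfies (2) for all of them.

If $1\in\mathcal H$, the choice $q=1$ bounds the excess risk by
$$\|p-f^*\|_2^2+C\sqrt\kappa\,\|p\|_{\mathcal H}+C\kappa\|1\|_{\mathcal H}^2 .$$
For a universal first layer, such as the one in Section 3.2, this tends to zero as the widths grow and $\kappa\to0$. Together with Theorem 2.1, this gives convergence to within any prescribed distance of the Bayes risk. Nonconstant $q$ gives much more, because $p/q$ can be very rough even when $p$ and $q$ are simple.

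**High-level proof idea.** Weight decay bounds $W$, so some direction $u$ of the bottleneck carries almost no signal. We call $u$ an *idle channel*. Write a function $\eta\in\mathcal H$ into this channel, and let the output layer read it. Nonnegativity of the Hessian in this direction yields
$$\mathbb E[\rho f\eta^2]+\frac1{2\lambda}\big\|\mathbb E[\rho\,\eta\,G(z,\cdot)]\big\|_{\mathcal G}^2\le C\kappa\|\eta\|_{\mathcal H}^2 . \tag{3}$$
Here $\mathcal G$ is the reproducing kernel Hilbert space of $G(z,z')=e^{-|z-z'|^2/2}$. The first term of (3) bounds $\mathbb E[\rho fq]$ from above. The second makes $\mathbb E[\rho p]$ small. Convexity of the square then gives (2).

*Remark 2.1 (Stationarity is not enough).* At infinite width, $W=0$ together with the best multiple of $G(0,\cdot)$ is a critical point for every target. There the backpropagated signal $\nabla g(z)$ vanishes at all inputs. An argument that uses only a vanishing gradient and the dense span of the first layer, as in [1], cannot exclude this point.

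## 3 Feature Learning

### 3.1 Mechanism of Spike Learning

At an infinite-width critical point, $g$ is a superposition of Gaussians centered at the learned features. If these features lie in a hyperplane with unit normal $u$, then
$$g\big(z(x)+\eta(x)u\big)=e^{-\eta(x)^2/2}f(x).$$
So an idle channel multiplies the current prediction by a window whose shape the first layer chooses. If the prediction is a bump that is too wide, a smooth window narrows it and lowers the loss. The window can remain smooth however narrow the bump has become. The theorems below quantify this mechanism.

### 3.2 Spikes Under Arbitrary Input Distributions

Let $\mathcal X$ be the torus $[-\pi,\pi]^d$, and take the random first layer
$$\Phi(x)=n_0^{-1/2}\big(\cos\xi_j\cdot x,\ \sin\xi_j\cdot x\big)_{j\le n_0},\qquad \mathbb P(\xi_j=\xi)\propto e^{-|\xi|_1}\quad(\xi\in\mathbb Z^d), \tag{4}$$
with independent $\xi_j$. The frequency distributions of both layers are fixed and do not depend on the target. The degree of a trigonometric polynomial is the largest $|\xi|_1$ among its frequencies.

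Fix $s\in\mathbb N$, $\varrho\in(0,1]$ and $A\ge1$. Say that $f^*$ is **$\gamma$-meromorphic at $x_0$** if $f^*=R/Q$ on the cube $|x-x_0|_\infty\le\varrho$, where:

- $R$ is real and extends holomorphically, bounded by $A$, to the polydisc of radius $\varrho$ about $x_0$;
- $Q$ is a sum of at most $s$ squares of real trigonometric polynomials of degree at most $s$, and $\gamma\le Q\le A$ on the torus.

For example, take $d=1$ and analytic amplitudes $\alpha_i$. The target
$$\alpha_0(x)+\sum_{i=1}^k\alpha_i(x)\,\frac{h_i^2}{h_i^2+|e^{\mathrm ix}-e^{\mathrm ix_i}|^2},\qquad h\le h_i\le1,$$
is $h^{2k}$-meromorphic everywhere, with $s,\varrho,A$ independent of the widths and locations. For $d\ge2$ the class also contains thin ridges along trigonometric hypersurfaces.

**Theorem 3.1 (Local spike learning).** *There is $C=C(d,s,\varrho,A)$ with the following property. For $\varepsilon,\gamma,\delta\in(0,1/2]$, one can choose*
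$$r\le C\log^d\frac1{\varepsilon\gamma},\qquad \kappa^{-1},\lambda^{-1},n_0,N\le(\varepsilon\gamma\delta)^{-C},\qquad\kappa r\le\varepsilon,$$
*so that the following holds with probability at least $1-2\delta$ over the frozen features. For every law of $(X,Y)$, and every measurable set $U$ at each point of which $f^*$ is $\gamma$-meromorphic, every $\lambda^3$-stable point satisfies*
$$\mathbb E\big[\mathbf 1_U(X)\,(f(X)-f^*(X))^2\big]\le\varepsilon .$$
*For a fixed law, the same population bound holds with probability at least $1-3\delta$ when $F$ is formed from $\lceil(\varepsilon\gamma\delta)^{-C}\rceil$ independent samples.*

By Theorem 2.1, gradient flow converges to such a point, and perturbed gradient descent finds one in polynomial time. At distance more than $\varrho$ from $U$, the target may be any function bounded by one. Jumps there do not slow the rate on $U$.

For comparison, let $d=1$, let $X$ be uniform, and put $f_h(x)=h^2/(h^2+|e^{\mathrm ix}-1|^2)$ with $h\le1/8$.

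**Proposition 3.2 (Linear training is exponentially slow).** *Let $\Xi$ be a periodic feature map that is holomorphic, with $|\Xi|\le K$, on the strip $|\operatorname{Im}x|\le\tau$. Fit $f_h$ by least-squares gradient flow on $\beta\cdot\Xi$, starting from $\beta=0$. If $\|\beta(t)\cdot\Xi-f_h\|_2\le\frac12\|f_h\|_2$, then*
$$t\ge\frac{\exp\big(2\tau\lfloor1/(8h)\rfloor\big)}{8K^2}.$$

This covers the frozen layer (4). It also covers the tangent features $\nabla_\theta f$ of the whole network at standard initialization. For these, with high probability, $\tau=1/8$ and $\log K=O(r+\log N)$.

### 3.3 A Hidden Spike in High Dimension

A kernel with a bandwidth tuned to $h$ could fit $f_h$. In high dimension no fixed feature map can do the corresponding job.

Take $\Phi(x)=(1,x)$ on $\mathbb R^d$. Let $\Pi$ be the orthogonal projection onto an unknown $k$-dimensional subspace. Suppose that $(I-\Pi)X$ is standard Gaussian on the complement and independent of $\Pi X$. The law of $\Pi X$ is arbitrary, subject to Assumption 2.1. Let
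$$f^*(x)=\frac1{1+|\Pi(x-x_0)|^2/h^2},\qquad|x_0|\le1,\quad0<h\le1 .$$

**Theorem 3.3 (Rank $k+1$ suffices).**

*(a) Let $r=k+1$ and $\varepsilon,\delta\in(0,1/2]$. There are $\kappa^{-1},\lambda^{-1},\mu^{-1},N\le(\varepsilon h\delta)^{-C(k)}$, independent of $d$, such that with probability at least $1-\delta$ every $\mu$-stable point has $\|f-f^*\|_2^2\le\varepsilon$. At every critical point, $f$ depends on $x$ only through $\Pi x$.*

*(b) Let $k=1$, $x_0=0$ and $X\sim\mathcal N(0,I_d)$, and let the hidden direction be uniformly random. Suppose $j=\lfloor c/h\rfloor\ge1$. Every fixed linear space $\mathcal V\subset L^2$ of dimension at most $\frac14\big(d/(2j)\big)^j$ satisfies*
$$\mathbb E_\Pi\operatorname{dist}(f^*,\mathcal V)^2\ge\tfrac14\|f^*\|_2^2 .$$

For $h=d^{-1/2}$, a rank-two network reaches any fixed relative error in time polynomial in $d$. Any random feature or kernel predictor needs $e^{\Omega(\sqrt d)}$ features or centers for relative squared error below $1/4$.

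## 4 Conclusion

A three-layer low-rank sine network with weight decay converges to a predictor that competes with ratios of its first-layer functions. This yields near-Bayes risk without a convergence assumption, and it makes spike learning a theorem with an exponential gain over linear training.

The results have several limits. They use weight decay, the sine activation and Gaussian mixing, and they do not treat the greater depths considered in [1]. The polynomial step bound uses small random perturbations, and its exponents are large.

Some structure in the target is also necessary. If $\mathbb Ef^*=0$ and $|\mathbb Ef^*\Phi|^2\le c\kappa\lambda$, then $\theta=0$ is stable. For the layer (4) and uniform inputs, this happens for the pure wave $\cos kx$ unless $\kappa\lambda$ is exponentially small in $k$. Whether the chirps $\cos(kx^2)$ used in the experiments of [1] are learned in time polynomial in $k$ is not settled here.

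## A Appendix Overview: Relation to Earlier Results

Appendix B applies known results of Łojasiewicz [15], Lee et al. [13] and Jin et al. [11]. Lemma C.1 and Proposition C.3 are the new steps. Lemma C.2 uses the tensor-square idea behind Vybíral's variant of the Schur product theorem [23]. The removal of Gaussian directions in Appendix D.3 follows the ideas of [14, 16, 21]. The lower bound in Appendix D.4 is a dimension argument of the kind used in [12, 25].

Assumption 2.1 and Minkowski's inequality give
$$\big\|\,|M\Phi|\,\big\|_6\le C\|M\|\quad\text{for every matrix }M . \tag{5}$$

## B Technical Lemmas and Proof of Theorem 2.1

For a unit vector $u$, let $\partial_u$ and $\partial'_u$ denote differentiation along $u$ in $z$ and in $z'$.

**Lemma B.1 (Finite width).** *If $N\ge C\delta^{-1}r^6\lambda^{-9}$, then with probability at least $1-\delta$, for all unit $u$, all $z,z'\in\mathbb R^r$ and all $i+i'\le2$,*
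$$\frac1N\sum_j(a_j\cdot u)^6\le16, \tag{6}$$
$$\big|\partial_u^i\psi(z)\cdot\partial_u^{i'}\psi(z')-\partial_u^i(\partial'_u)^{i'}G(z,z')\big|\le C\lambda^4(1+|z|+|z'|). \tag{7}$$

*Proof.* Each of the $r^6$ entries of the empirical sixth-moment tensor has variance at most $C/N$. So, with probability at least $1-Cr^6/N$, this tensor is within Frobenius distance $1$ of its mean. The Gaussian sixth moment is $15$, and (6) follows.

By (6) and Hölder's inequality, $\psi$ and its derivatives up to order three have operator norm at most $C$. Both terms in (7) are therefore bounded by $C$ and $C$-Lipschitz in $(z,z',u)$. In particular, (7) is automatic unless $|z|,|z'|\le\lambda^{-4}$.

At a fixed $(z,z',u)$, the first term in (7) is an average of independent variables with bounded subexponential norm. Its mean is the second term, because $2\,\mathbb E\sin(a\cdot z+b)\sin(a\cdot z'+b)=G(z,z')$. By Bernstein's inequality, a deviation above $\lambda^4$ has probability at most $2e^{-cN\lambda^8}$. A union bound over a $\lambda^4$-net with $(C\lambda^{-8})^{3r}$ points completes the proof. ∎

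*Proof of Theorem 2.1(a).* For complex $\theta$ in a bounded set, $|f(x)|\le C'e^{C'|\Phi(x)|}$, where $C'$ depends on the set and the features. The square of this bound is integrable by Assumption 2.1, so $F$ is real analytic. It is also coercive. Hence trajectories are bounded, and Łojasiewicz's theorem [15] shows that each converges to a critical point.

We use [13, Theorem 2]. For a $C^1$ map with everywhere invertible differential, the points whose iterates converge to a fixed point with an eigenvalue of modulus above one form a null set. The time-one map of (1) is such a map, and its differential at a critical point is $e^{-\nabla^2F}$. So almost every limit has $\nabla^2F\succeq0$. Finally, $F$ decreases along the flow. ∎

*Proof of Theorem 2.1(b).* Along a unit direction $(W',w')$, the $i$-th derivative of $f(x)$ is at most $C(1+|w|)(1+|W'\Phi(x)|)^i$ for $i\le3$. By (5), the data term of $F$ and its first three derivatives are at most $C(1+|w|)^2$.

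Multiply the data term by $\zeta(\lambda|w|^2)$, where $\zeta$ is a smooth cutoff with values in $[0,1]$, equal to $1$ on $[0,5]$ and to $0$ beyond $6$. The resulting function $\tilde F\ge0$ equals $F$ near $\{\tilde F\le2\}$. Its gradient and Hessian are $\ell$-Lipschitz with $\ell=C/\lambda$.

For such a function, with initial value at most $1$, Theorem 3 of [11] states the following. For $\epsilon\le\ell$, with probability at least $1-\delta$, perturbed gradient descent returns a point with $\|\nabla\tilde F\|\le\epsilon$ and $\nabla^2\tilde F\succeq-\sqrt{\ell\epsilon}\,I$. It takes $O\big(\ell\epsilon^{-2}\log^4((nr+N)\ell/(\epsilon^2\delta))\big)$ steps. We take $\epsilon=\mu^2/\ell$.

In that algorithm, gradient steps decrease $\tilde F$. A perturbation raises it by at most $2\epsilon^2/\ell\le1$. The algorithm then returns the unperturbed point unless the value falls below its level at that point. So all iterates have $\tilde F\le2$, and the output has $\tilde F\le1$. The run therefore coincides with the run on $F$. ∎

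## C Lemmas and Proof of Global Convergence

**Lemma C.1 (Idle channel inequality).** *Suppose Assumptions 2.1 and 2.2 hold. Let $\theta$ be $\lambda^3$-stable, and suppose that*
$$\operatorname{Var}(u\cdot z(X))\le\lambda^6\quad\text{for some unit vector }u. \tag{I}$$
*Then (3) holds for every $\eta\in\mathcal H$.*

*Proof.* By homogeneity, take $\eta=\beta\cdot\Phi$ with $|\beta|=1$. Then $\|\eta\|_4\le C$ by (5). Since $F\le1$,
$$|w|,\ \|W\|,\ \|z\|_2,\ \|\rho\|_\infty,\ \sup|\partial_ug|\le C\lambda^{-1/2},\qquad\|\rho\|_2\le\sqrt2 .$$

**Step 1: Kernel identities.** Put
$$e(x)=|u\cdot(z(x)-\mathbb Ez)|+\lambda^4|z(x)|+\lambda^3 .$$
By (I), $\|e\|_2\le C\lambda^3$. With $t=u\cdot(z-z')$,
$$\partial_uG=-tG,\qquad\partial_u^2G+G=t^2G,\qquad\partial_u\partial'_uG-G=-t^2G .$$
Each is at most $|t|$ in absolute value, since $G\le1$ and $|t|G\le1$. For $z=z(x)$ and $z'=z(x')$, estimate (7) now shows that the three quantities
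$$|\partial_u\psi(z)\cdot\psi(z')|,\qquad|(\partial_u^2\psi+\psi)(z)\cdot\psi(z')|,\qquad|\partial_u\psi(z)\cdot\partial_u\psi(z')-G(z,z')| \tag{8}$$
are all at most $C(e(x)+e(x'))$.

**Step 2: The output layer along $u$.** We have $\lambda w=\nabla_wF-\mathbb E[\rho\,\psi(z)]$ and $|\nabla_wF|\le\lambda^3$. Pair this identity with $\partial_u\psi$ and with $\partial_u^2\psi+\psi$ at $z(x)$. By (8) and $e\ge\lambda^3$,
$$|\partial_ug(z(x))|+|\partial_u^2g(z(x))+f(x)|\le C\lambda^{-1}e(x).$$
Both terms thus have $L^2$ norm at most $C\lambda^2$. With the uniform bounds on $\partial_ug$ and $\rho$, Cauchy–Schwarz gives
$$\mathbb E[\eta^2(\partial_ug)^2]+\big|\mathbb E[\rho\,\eta^2(\partial_u^2g+f)]\big|\le C\lambda^{3/2}. \tag{9}$$

**Step 3: Reading the channel.** Define
$$v=\mathbb E[\rho\,\eta\,\partial_u\psi(z)]\in\mathbb R^N,\qquad T=\big\|\mathbb E[\rho\,\eta\,G(z,\cdot)]\big\|^2_{\mathcal G}.$$
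For an independent copy $X'$, the reproducing property gives $T=\mathbb E[(\rho\eta)(X)\,(\rho\eta)(X')\,G(z,z')]$. Since $\|\rho\eta\|_2\le C\lambda^{-1/2}$, the first and third bounds in (8) yield
$$\|v\cdot\psi(z)\|_2\le C\lambda^{5/2},\qquad\big||v|^2-T\big|\le C\lambda^2 . \tag{10}$$

**Step 4: The Hessian.** Along $\Delta=(u\beta^\top,-v/\lambda)$, the first two derivatives of the output are
$$f'=\eta\,\partial_ug-\lambda^{-1}v\cdot\psi,\qquad f''=\eta^2\partial_u^2g-2\lambda^{-1}\eta\,v\cdot\partial_u\psi .$$
By (9), (10) and the definition of $v$,
$$\nabla^2F[\Delta,\Delta]=\mathbb E(f')^2+\mathbb E[\rho f'']+\kappa+\frac{|v|^2}\lambda\le C\lambda+\kappa-\mathbb E[\rho f\eta^2]-\frac{|v|^2}\lambda .$$
Stability bounds the left side from below by
$$-\lambda^3\big(1+|v|^2/\lambda^2\big)\ge-\lambda-\frac{|v|^2}{2\lambda}.$$
Hence $\mathbb E[\rho f\eta^2]+|v|^2/(2\lambda)\le C\kappa$. Replacing $|v|^2$ by $T$ costs at most $C\lambda$, by (10). ∎

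To use the second term of (3), we need a function in $\mathcal G$ that is close to $1$ on the learned features.

**Lemma C.2 (Approximate constants).** *For every nonempty finite $S\subset\mathbb R^r$, there is $\omega\in\mathcal G$ with*
$$\|\omega\|_{\mathcal G}^2\le|S|,\qquad e^{-\operatorname{dist}(z,S)^2/2}\le\omega(z)\le1 .$$

*Proof.* Let $\phi$ be a feature map of the kernel $e^{-|z-z'|^2/4}$. Its values are unit vectors, and $\phi\otimes\phi$ is a feature map of $G$. Let $P$ be the orthogonal projection onto the span of $\phi(S)$, and set
$$\omega(z)=|P\phi(z)|^2=\langle P,\phi(z)\otimes\phi(z)\rangle .$$
Then $\|\omega\|_{\mathcal G}^2\le\|P\|_{\mathrm{HS}}^2\le|S|$. For each $y\in S$, we have $1\ge\omega(z)\ge\langle\phi(z),\phi(y)\rangle^2=G(z,y)$. ∎

**Proposition C.3.** *In the setting of Lemma C.1, suppose also that*
$$\mathbb E\operatorname{dist}(z(X),S)^2\le\kappa^2\quad\text{for some set }S\text{ with }|S|\le\kappa/\lambda. \tag{II}$$
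*Then for all $p,\eta_i\in\mathcal H$ and $q=\sum_i\eta_i^2$,*
$$\mathbb E[(f-Y)(qf-p)]\le C\sqrt\kappa\,\|p\|_{\mathcal H}+C\kappa\sum_i\|\eta_i\|_{\mathcal H}^2 , \tag{11}$$
*and (2) holds.*

*Proof.* Conditioning on $X$ replaces $f-Y$ by $\rho$. Summing (3) over the $\eta_i$ gives
$$\mathbb E[\rho fq]\le C\kappa\sum_i\|\eta_i\|_{\mathcal H}^2 .$$

Next, $-\rho f=(f^*-f)f\le1/4$ pointwise. So (3) with $\eta=p$ gives
$$\big\|\mathbb E[\rho\,p\,G(z,\cdot)]\big\|_{\mathcal G}^2\le C\lambda\|p\|_{\mathcal H}^2 .$$
Take $\omega$ from Lemma C.2. Then
$$|\mathbb E[\rho\,p\,\omega(z)]|\le C\sqrt{\lambda|S|}\,\|p\|_{\mathcal H}\le C\sqrt\kappa\,\|p\|_{\mathcal H}.$$
Also $\|1-\omega(z)\|_4^4\le\mathbb E[1-\omega(z)]\le\kappa^2$, so
$$|\mathbb E[\rho\,p\,(1-\omega(z))]|\le\|\rho\|_2\|p\|_4\sqrt\kappa\le C\sqrt\kappa\,\|p\|_{\mathcal H}.$$
This proves (11). Inequality (2) follows from the pointwise bound
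$$q(f-f^*)^2-q(\bar f-f^*)^2\le2q\rho\,(f-\bar f)=2\rho\,(qf-p).\qquad∎$$

*Proof of Theorem 2.2.* We verify (I) and (II), using $\|W\|^2\le2/\kappa\le2/\lambda$.

Let $\Sigma=\mathbb E\,\Phi\Phi^\top$. Some unit $u$ makes $W^\top u$ orthogonal to the leading $r-1$ eigenvectors of $\Sigma$, and then $\|u\cdot z\|_2^2\le\sigma_r\|W\|^2$. Taking the trace shows that the least eigenvalue of $W\Sigma W^\top$ is also at most $\sigma_1\|W\|^2/r$. Assumption 2.3 now gives (I).

The map $x\mapsto z(x)$ is $B\sqrt{2/\kappa}$-Lipschitz. The set $\mathcal X$ contains a net of radius $\kappa^{3/2}/(\sqrt2B)$ with at most $(10\sqrt d\,B\kappa^{-3/2})^d\le\kappa/\lambda$ points. Its image under $z$ satisfies (II). ∎

## D Proofs for Feature Learning

### D.1 Proof of Theorem 3.1

In this proof, constants may depend on $d,s,\varrho,A$. Let $m\ge1$ be an integer, chosen in Step 3.

**Step 1: The first layer.** Let $\hat\pi$ be the empirical law of the frequencies $\xi_j$, and let $\pi$ be their true law. Fix a constant $C_0$. By Chebyshev's inequality, with probability at least $1-C^m/n_0$,
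$$\hat\pi(\xi)\ge\tfrac12\pi(\xi)\ \text{ for all }|\xi|_1\le C_0m,\qquad\sum_\xi\hat\pi(\xi)e^{|\xi|_1/4}\le C . \tag{12}$$

The functions $\cos\xi\cdot x$ and $\sin\xi\cdot x$ have $\mathcal H$-norm at most $\hat\pi(\xi)^{-1/2}$. Hence every trigonometric polynomial $\eta$ of degree at most $C_0m$ satisfies
$$\|\eta\|_{\mathcal H}\le C^m\sup|\eta| . \tag{13}$$

We have $|\Phi|=1$, and (12) makes $\Phi$ a $C$-Lipschitz map. The coordinates with $|\xi_j|_1\le L$ span a function space of dimension at most $2(2L+1)^d$. The remaining coordinates have total squared size at most $Ce^{-L/4}$. So, for every input law,
$$\sigma_r\le Ce^{-L/4}\quad\text{whenever }r>2(2L+1)^d .$$
For small $\kappa$, Assumption 2.3 therefore holds with $\lambda=\kappa^{2d+1}$ and $r=\lceil C\log^d(1/\kappa)\rceil$.

**Step 2: A localized ratio.** Fix $x_0\in U$. Translations preserve degrees and supremum norms, so we may take $x_0=0$.

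In the variables $t_i=\sin x_i$, the numerator $R$ is holomorphic and bounded by $A$ on the polydisc $|t|_\infty\le\varrho/2$. By Cauchy's estimate, its homogeneous Taylor part of degree $j$ is at most $A(2|t|_\infty/\varrho)^j$. Summing the parts with $j\le m$ gives a trigonometric polynomial $R_m$ of degree at most $m$, with
$$|R_m-R|\le A2^{-m}\ \text{ for }|x|_\infty\le\varrho/4,\qquad|R_m|\le2A(2/\varrho)^m\ \text{ everywhere}.$$

Let $\chi(x)=\prod_i((1+\cos x_i)/2)^{j_0}$. Choose the constant $j_0$ so that $\chi\le\varrho/4$ outside the cube $|x|_\infty\le\varrho/4$. Write $Q=\sum_iQ_i^2$, and set
$$\eta_i=\chi^mQ_i,\qquad q=\chi^{2m}Q,\qquad p=\chi^{2m}R_m,\qquad\bar f=R_m/Q .$$
For a suitable $C_0$, (13) bounds the norms of $p$ and of the $\eta_i$ by $C^m$. Moreover, everywhere,
$$q(\bar f-f^*)^2=\frac{\chi^{2m}(R_m-Qf^*)^2}{Q}\le\frac{9A^2\,4^{-m}}\gamma .$$
Inside the cube this uses $Qf^*=R$. Outside it uses $|Qf^*|\le A$ and $\chi\le\varrho/4$.

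**Step 3: Conclusion.** There is a cube $J$ of constant size about $x_0$ on which $\chi^2\ge1/2$. On it, $q\ge2^{-m}\gamma$. Theorem 2.2 gives
$$\mathbb E[\mathbf 1_J\,\rho^2]\le C2^{-m}\gamma^{-2}+C^m\gamma^{-1}\sqrt\kappa .$$
A constant number of such cubes, centered in $U$, cover $U$. Take $m=\lceil C_1\log(1/\varepsilon\gamma)\rceil$ and then $\kappa=C_2^{-m}$, with $C_1$ and $C_2$ large. The total error is at most $\varepsilon/2$, and $\kappa r\le\varepsilon$. Choose $n_0$ and $N$ so that (12) and Lemma B.1 each fail with probability at most $\delta$.

**Step 4: Samples.** Suppose $F$ is formed from $M$ samples. The assumptions hold for every law, so (11) holds under the empirical law.

The integrand of (11) is $C^m\lambda^{-2}$-Lipschitz in $(x,y)$, uniformly over stable points. A partition into cubes of side $M^{-1/(d+3)}$ bounds the expected Wasserstein-1 distance between the empirical and true laws by $CM^{-1/(d+3)}$. So, with probability at least $1-\delta$, (11) holds under the true law with the additional error
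$$C^m\lambda^{-2}\delta^{-1}M^{-1/(d+3)} .$$
The same error enters (2). For the stated $M$, it adds at most $\varepsilon/2$ in Step 3. ∎

### D.2 Proof of Proposition 3.2

The spike is a multiple of the Poisson kernel $\sum_k\alpha^{|k|}e^{\mathrm ikx}$, where $(1-\alpha)^2=\alpha h^2$ and $0<\alpha<1$. In particular $\alpha\ge1-h$. Put $k_0=\lfloor1/(8h)\rfloor$. The frequencies $|k|\ge k_0$ carry the fraction
$$\frac{2\alpha^{2k_0}}{1+\alpha^2}\ge1-2k_0h\ge\frac34$$
of the squared norm of $f_h$.

Energy dissipation and Cauchy–Schwarz give $|\beta(t)|^2\le\frac t2\|f_h\|_2^2$. Apply Parseval's identity on the lines $\operatorname{Im}x=\pm\tau$. The part of $\beta(t)\cdot\Xi$ with $|k|\ge k_0$ then has norm at most $K\sqrt t\,e^{-\tau k_0}\|f_h\|_2$. Relative error $1/2$ forces
$$K\sqrt t\,e^{-\tau k_0}\ge\frac{\sqrt3-1}2\ge\frac1{\sqrt8}.\qquad∎$$

For the tangent features, (12) gives $|\Phi|\le C$ on the strip $|\operatorname{Im}x|\le1/8$. With $a_*=\max_j|a_j|$, it follows that
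$$|\nabla_\theta f|\le C(1+a_*|w|)\,e^{Ca_*\|W\|}$$
on that strip. At standard initialization, with high probability, $|w|\le C$, $\|W\|^2\le Cr$ and $a_*^2\le C(r+\log N)$. This gives the stated bound on $K$.

### D.3 Proof of Theorem 3.3(a)

Here constants may depend on $k$. Set
$$\kappa=c(\varepsilon h)^2,\qquad\lambda=\kappa^{4k+1},\qquad\mu=\lambda^4/(10Nr),$$
with $N$ as in Lemma B.1. Write $z=z_0+Vx+V_\perp x$, where $V=V\Pi$ and $V_\perp\Pi=0$.

**Step 1: Irrelevant directions vanish.** For $t\ge0$, deform the parameters by
$$V_\perp(t)=e^{-t}V_\perp,\qquad w_j(t)=w_j\exp\big(-\tfrac12(1-e^{-2t})|V_\perp^\top a_j|^2\big).$$
By the Gaussian characteristic function, the deformed network is
$$f_t(x)=\mathbb E_{X'}\,f\Big(\Pi x+(I-\Pi)\big(e^{-t}x+\sqrt{1-e^{-2t}}\,X'\big)\Big),\qquad X'\sim\mathcal N(0,I_d).$$
This averaging preserves the law of $X$ and fixes $f^*$. By Jensen's inequality it does not increase the risk. It also does not increase $|w|$. So the right derivative of $F$ at $t=0$ is at most $-\kappa\|V_\perp\|^2$, and therefore
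$$\kappa\|V_\perp\|^2\le\|\nabla F\|\,\Big(\|V_\perp\|+\|V_\perp\|^2\,|w|\max_j|a_j|^2\Big).$$
At a critical point, $V_\perp=0$.

At a $\mu$-stable point, $|w|\le\sqrt{2/\lambda}$, and (6) gives $\max_j|a_j|^2\le3Nr$. The second term on the right is then at most half of the left side. Hence $\|V_\perp\|\le2\mu/\kappa\le\lambda^3$.

**Step 2: Conditions (I) and (II).** Since $\operatorname{rank}V\le k<r$, some unit $u$ has $V^\top u=0$. Then $\operatorname{Var}(u\cdot z)\le\|V_\perp\|^2\le\lambda^6$, which is (I).

Put $\tau=\kappa^{3/2}/3$. In the range of $\Pi$, take a $\tau/2$-net of the ball of radius $C/\tau$ that contains the origin. By (5), $\mathbb E|\Pi X|^4\le C$, so the mean squared distance from $\Pi X$ to this net is at most $\tau^2$. The net has at most $(C/\tau^2)^k\le\kappa/\lambda$ points. Its image $S$ under $x\mapsto z_0+Vx$ satisfies
$$\|\operatorname{dist}(z,S)\|_2\le\tau\sqrt{2/\kappa}+\lambda^3\le\kappa ,$$
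which is (II).

**Step 3: The ratio.** Let $e_1,\dots,e_k$ be an orthonormal basis of the range of $\Pi$. Take $p=\eta_0=1$ and $\eta_i=e_i\cdot(x-x_0)/h$. Then $q\ge1$ and $p/q=f^*$. Proposition C.3 gives
$$\|f-f^*\|_2^2\le C\sqrt\kappa+C\kappa/h^2\le\varepsilon .\qquad∎$$

### D.4 Proof of Theorem 3.3(b)

Write $f^*(x)=\varphi(\nu\cdot x)$, where $\varphi(t)=(1+t^2/h^2)^{-1}$ and $\nu$ is uniform on the sphere. Then $\|f^*\|_2^2\ge c'h$.

By Cramér's inequality, the normalized Hermite polynomials satisfy $|H_i(t)|e^{-t^2/4}\le C$. Since $\int\varphi\,dt=\pi h$, every Hermite coefficient of $\varphi$ is at most $Ch$. For small $c$, the degrees below $j$ therefore carry at most half of $\|f^*\|_2^2$.

Let $P$ be the projection onto Hermite degrees at least $j$. Put $y_\nu=Pf^*$ and $E=\|y_\nu\|_2^2\ge\frac12\|f^*\|_2^2$. The identity $\mathbb E\,H_i(\nu\cdot X)H_i(\nu'\cdot X)=(\nu\cdot\nu')^i$ gives $|\langle y_\nu,y_{\nu'}\rangle|\le E\,|\nu\cdot\nu'|^j$. Hence
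$$\big\|\mathbb E_\nu\,y_\nu\otimes y_\nu\big\|_{\mathrm{HS}}\le E\,\big(\mathbb E(\nu\cdot\nu')^{2j}\big)^{1/2}\le E\,(2j/d)^{j/2}.$$
The mean squared projection of $y_\nu$ onto $P\mathcal V$ is at most $\sqrt{\dim\mathcal V}$ times this norm, and so at most $E/2$. Since $\operatorname{dist}(f^*,\mathcal V)\ge\operatorname{dist}(y_\nu,P\mathcal V)$, the claim follows. ∎
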